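# A Root-Optimal Budget Allocation Tree Policy for Monte Carlo Tree Search, with a Tight Finite-Budget Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tree search in a finite-horizon Markov decision process with unknown rewards and transitions. The aim is to maximize the posterior probability of correct selection (PCS) of the best root action. The OCBA tree policy of Li, Fu and Xu optimizes an approximation of this probability, one node at a time and asymptotically. We give a tree policy with a finite-budget guarantee for the root PCS itself. After $N$ rollouts on a tree of size $n$, it achieves
$$-\log(1-\mathrm{PCS})\ge(1-\varepsilon)N\Gamma^*-\tilde O(n/\varepsilon),$$
where $\Gamma^*$ is the largest exponent that any tree policy can attain on the instance. The remainder involves no action gap and no smallest transition probability. We prove that its order cannot be improved, apart from logarithms. When nodes do not share parameters, the policy updates only the path of the current rollout.

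## I. Introduction

An agent must choose its first action in a Markov decision process (MDP) that it can only simulate. Each simulation, or rollout, starts at the root and follows one path to a terminal state. A tree policy decides which actions the rollouts take. We ask how confident the agent can be in its choice after $N$ rollouts, and which tree policy delivers that confidence.

Monte Carlo tree search (MCTS) usually relies on regret-minimizing tree policies such as UCT [2]. Li, Fu and Xu [1] proposed to maximize PCS instead, by applying Optimal Computing Budget Allocation (OCBA) [3] at each node. Their theorems state that the value estimates are consistent, that PCS tends to one, and that the OCBA ratios asymptotically maximize a Bonferroni bound on the PCS of a node. The analysis treats the returns at a node as independent normal samples. Zhang, Peng and Xu [4] gave another nodewise rule. Yue et al. [5] showed that treating returns as independent underestimates the variance, and corrected the estimator. These results do not determine the best allocation for the decision at the root.

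Gap-dependent guarantees for the root action are known for game trees [6], [8] and for MDPs [7], without the optimal constant. Asymptotically optimal constants are known for comparing the value of a game tree with a threshold [9], and for the posterior PCS in one-stage problems [10].

The closest result is that of Kone and Jamieson [11]. With normal rewards and the prior used below, they attain the optimal posterior exponent for identifying an entire optimal policy, which is assumed unique. Their theorem is a limit statement. In each episode, their algorithm draws complete MDPs until one contradicts the current policy.

Three difficulties remain. First, root selection differs from policy identification, since a near tie deep in the tree may not matter at the root. Second, a limit statement does not say when the optimal rate takes effect, which matters when gaps are small or states are rare. Third, a tree policy should not process the whole tree after each rollout. Our contributions are as follows.

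1. We give a tree policy, Root-Optimal Allocation (ROA-MCTS), that attains the optimal root exponent up to a factor $1-\varepsilon$ and an additive term $\tilde O(n/\varepsilon)$. The bound is uniform over instances and allows ties below the root, non-normal rewards and an opponent.
2. We prove that no tree policy has a larger exponent or, in the worst case and up to logarithms, a smaller remainder.
3. We implement the policy with updates along the rollout path only.
4. We show that the nodewise OCBA ratios can lose an unbounded factor in the exponent.

To our knowledge, this is the first finite-budget guarantee with the optimal leading constant for root selection under unknown transitions.

Several ingredients are borrowed. The max–min form of the exponent goes back to Chernoff [12]. Solving such a game with two online learners is the method of Degenne, Koolen and Ménard [13]. A flattened posterior restricted to wrong answers is used as one of the learners in [14] and [11]. Our other learner is exponential weighting [15] with the biased gain estimate of Audibert and Bubeck [16], updated along a path as in [17]. Value distributions are propagated through a search tree in [18].

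The step that makes our bound uniform is to reward the second learner with observed log-likelihood ratios. Their second moments are controlled by the information they carry, and the learner needs no estimate of the probability of reaching a node.

**Remark 1.** As in [1], [10], [11], PCS is a posterior probability, which we study under a fixed true MDP. The frequentist fixed-budget error is a different criterion. For it, no policy matches the best static allocation on all instances, even with one stage [19].

Section II formulates the problem, Section III describes the algorithm, and Section IV states the results. Section V gives two examples and Section VI concludes. Proofs are in the appendices.

## II. Problem formulation

Consider the search tree of an MDP with horizon $H$. Each state node has at most $K$ actions, and the root has at least two. Each state-action node before the last stage has a known list of at most $B$ successors, some of which may have probability zero. Actions in the last stage lead to terminal nodes. Terminal nodes have value zero and may also occur earlier. State nodes other than the root may minimize instead of maximize. Put
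$$n=K^HB^{H-1},\qquad D=H(1+\lceil\log_2B\rceil).$$

A state-action node has either a random reward or reward zero. We write each transition as a balanced binary tree of Bernoulli trials, called *coins*. Random rewards and coins are the *sampling nodes*. There are at most $3n$ of them, and at most $D$ on any path. A rollout reveals an independent observation at each sampling node that it visits.

The unknown means form a vector $\theta\in\Theta=[0,1]^J$, and $\theta_u$ denotes the mean at sampling node $u$. If several histories lead to the same state and stage, the corresponding nodes may share their coordinates, as in the node representation of [1]. For $\lambda\in\Theta$, let $Q_\lambda(a)$ be the value of root action $a$, computed by backward induction, and define
$$g_a(\lambda)=\max_{b\ne a}Q_\lambda(b)-Q_\lambda(a).$$

**Assumption 1.** A reward $X$ at node $u$ satisfies $\mathbb E e^{c(X-\theta_u)}\le e^{c^2\sigma_u^2/2}$ for all real $c$, where $\sigma_u>0$ is known. We put $\sigma=\min_u\sigma_u$.

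**Assumption 2.** The best root action $a^*$ under $\theta$ is unique. For each root action $b$, there is a set $C_b$ of reward coordinates that every complete path through $b$ meets exactly once, and that no other path meets.

The second condition holds if first-stage rewards are random. It also holds for game trees with separate random payoffs at the leaves.

Let $f_v$ be the $\mathcal N(v,\sigma_u^2)$ density at a reward node and the Bernoulli($v$) mass function at a coin. Let $d_u(v,v')$ be the Kullback–Leibler divergence of $f_v$ from $f_{v'}$. The likelihood $F_t(\lambda)$ is the product of $f_{\lambda_u}(X)$ over all observations in the first $t$ rollouts.

The prior $\Pi$ is non-informative: it is uniform on each reward mean and on each transition simplex, independently. Let $\Pi_t\propto F_t\,\Pi$ be the posterior. For a recommended action $\hat a_t$, define
$$\mathrm{PCS}_t=\Pi_t\big(Q_\lambda(\hat a_t)\ge Q_\lambda(a)\text{ for all }a\big),\qquad Z_t=-\log(1-\mathrm{PCS}_t).$$

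**Remark 2.** For normal rewards with variances $\sigma_u^2$, this is the exact posterior. Otherwise it is a normal working posterior, and the guarantees below still hold. Rewards may be unbounded, but unlike the algorithm of [1], ours uses a known range for their means.

A *plan* $\pi$ selects one action at every state node that is consistent with its earlier selections. Put $\pi(u)=1$ if $\pi$ selects all actions on the way to $u$, and $\pi(u)=0$ otherwise. An *allocation* $w$ is a distribution on plans, and $w(u)=\sum_\pi w(\pi)\pi(u)$. If $q(u)$ is the product of the true coin probabilities on the way to $u$, then $w$ visits $u$ with probability $q(u)w(u)$. With the convention $0\cdot\infty=0$, define
$$I(w,\lambda)=\sum_uq(u)w(u)\,d_u(\theta_u,\lambda_u),\qquad
\Gamma_\kappa=\sup_w\ \inf_{\lambda:\,g_{a^*}(\lambda)\ge-\kappa}I(w,\lambda),\qquad\Gamma^*=\Gamma_0. \tag{1}$$
Appendix A shows that, for $\kappa\in[0,1]$,
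$$0<\Gamma^*\le H/(2\sigma^2),\qquad \Gamma_\kappa\ge\Gamma^*-H\kappa/\sigma^2. \tag{2}$$

## III. Algorithm description

The inputs are a budget $N$ and numbers $\varepsilon,\delta,\kappa\in(0,1]$. Set
$$L_0=D+\sigma^{-2}+\log(nN),\qquad L=10\Big(L_0+\log\frac1{\delta\kappa}\Big),$$
$$\gamma=\frac\varepsilon2,\qquad\rho=e^{-L},\qquad\eta=\frac{\gamma}{4DL},\qquad\alpha=\frac{\gamma}{8DL^2K^H}.$$
Write $\Theta_s=[s,1-s]^J$. Let $\xi$ be the allocation that chooses uniformly at every state node.

### A. Recommendation and competing models

Define $\tilde g_a$ as $g_a$, except that backward induction rounds down to a multiple of $\kappa/(3D)$ at every sampling node. Then $|\tilde g_a-g_a|\le\kappa/3$. The models that compete with action $a$ are
$$\Lambda_a=\{\lambda\in\Theta_\rho:\tilde g_a(\lambda)\ge-2\kappa/3\}.$$
They satisfy
$$\Theta_\rho\cap\{g_a\ge-\kappa/3\}\ \subseteq\ \Lambda_a\ \subseteq\ \{g_a\ge-\kappa\}. \tag{3}$$
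For $S\subseteq\Theta_\rho$, put $W_t(S)=\int_SF_t(\lambda)^\eta\,d\lambda$. The recommendation is
$$\hat a_t\in\arg\min_aW_t(\Lambda_a). \tag{4}$$
Rollout $t$ is scored against the distribution $\omega_t$ given by
$$\mu_t=\frac{W_{t-1}(\cdot)}{W_{t-1}(\Theta_\rho)},\qquad\nu_t=\mu_t(\,\cdot\mid\Lambda_{\hat a_{t-1}}),\qquad\omega_t=\frac{2\mu_t+\nu_t}3.$$

### B. ROA selection algorithm

Let $P_t$ be the set of sampling nodes visited in rollout $t$, and let $X_{t,u}$ be the observations. Let $\hat\theta_{t,u}$ be the mean of the earlier observations at $u$, projected onto $[\rho,1-\rho]$, or $1/2$ if there are none. Define
$$\ell_{t,u}(\lambda)=\log\frac{f_{\hat\theta_{t,u}}(X_{t,u})}{f_{\lambda_u}(X_{t,u})},\qquad
z_t(\pi)=\alpha\sum_{u\in P_t}\frac{\pi(u)}{w_t(u)}\int\ell_{t,u}\,d\omega_t, \tag{5}$$
where $w_t$ is the allocation used in rollout $t$. Let $\bar z_t(\pi)$ be the projection of $z_t(\pi)$ onto $[-\frac12,\frac12]$.

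**Algorithm 1 (ROA-MCTS).** Start with $p_1=\xi$. For $t=1,\dots,N$:

1. *Selection and simulation.* Run one rollout with $w_t=(1-\gamma)p_t+\gamma\xi$.
2. *Expansion.* Store the nodes visited for the first time.
3. *Backpropagation.* Set $p_{t+1}(\pi)\propto p_t(\pi)/(1-\bar z_t(\pi))$, and update the sample means and $W_t$.
4. *Recommendation.* Compute $\hat a_t$ from (4).

Neither plans nor models have to be enumerated.

**Proposition 1 (Cost of a rollout).** *Suppose that no coordinates are shared, and let $G=\lceil3DH/\kappa\rceil+1$. After initialization, a rollout modifies only data stored on its path. It requires $O(DG^3+HKG^2+HB)$ arithmetic operations and one-dimensional integrals. Initialization takes one pass over the tree, or one computation per stage if all subtrees at a given stage have the same form.*

For fixed $\kappa$, the cost of a rollout is thus polynomial in $H$, $K$ and $B$, although $n$ is exponential in $H$. For $\kappa=1/N$ it is also polynomial in $N$.

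## IV. Analysis of ROA-MCTS

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. The notation $\tilde O$ hides powers of $L$. Theorems 1–3 allow shared coordinates.

### A. Exploration-exploitation balance

The score (5) measures how strongly a path refutes models under which the root decision would change. A difficult comparison inside a subtree therefore attracts rollouts only if it bears on the root. The component $\mu_t$ keeps the score informative while the recommendation is wrong. The uniform component $\gamma\xi$ controls estimation errors.

### B. Convergence analysis

Our main result is the following.

**Theorem 1 (Finite-budget guarantee).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, ROA-MCTS satisfies*
$$-\log(1-\mathrm{PCS}_t)\ \ge\ (1-\varepsilon)\,t\,\Gamma_\kappa-\frac{CnL^4}{\varepsilon}\qquad\text{for all }t\le N, \tag{6}$$
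*and $\hat a_t=a^*$ whenever the right side is positive. With $\delta=\kappa=1/N$,*
$$\mathbb EZ_N\ \ge\ (1-\varepsilon)N\Gamma^*-\frac{CnL_0^4}{\varepsilon}. \tag{7}$$
*If also $N\ge n$ and $\varepsilon=\sqrt{n/N}$, then $\mathbb EZ_N\ge N\Gamma^*-C\sqrt{nN}\,L_0^4$.*

The true MDP enters (7) only through $\Gamma^*$. The leading term dominates once $N\Gamma^*$ exceeds $\tilde O(n/\varepsilon)$, however small the gaps and transition probabilities are.

The budget need not be known. Run independent copies of the algorithm in epochs $k=1,2,\dots$, with
$$N=2^k,\qquad\varepsilon=\kappa=2^{-k/2},\qquad\delta=2^{-k}.$$
Recommend the output of the last completed epoch, and evaluate PCS on all the data.

**Theorem 2 (Asymptotic correctness at the optimal rate).** *Under the same assumptions, this policy almost surely recommends $a^*$ for all large $N$, and*
$$Z_N\ge N\Gamma^*-O(\sqrt N\log^4N),\qquad\lim_{N\to\infty}Z_N/N=\Gamma^*.$$

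### C. Performance limits

The next two results apply to every tree policy and recommendation rule, including those that know $\theta$.

**Theorem 3 (The exponent is optimal).** *Under Assumptions 1 and 2, $\mathbb EZ_N\le N\Gamma^*+CnL_0^2$. For a policy that runs indefinitely, $\limsup_NZ_N/N\le\Gamma^*$ almost surely.*

**Theorem 4 (The remainder is optimal).** *For every even $B$, there is an MDP with $H=K=2$, $n=4B$ and normal rewards on which every policy satisfies*
$$\mathbb EZ_N\ \le\ N\Gamma^*-c\sqrt{nN}+Cn\log^2N\qquad\text{for all }N\ge n.$$
*The values of $\sigma$ and $\Gamma^*$ do not depend on $B$.*

Take $N=\lceil nc^2/(2\varepsilon\Gamma^*)^2\rceil$ with $\varepsilon$ small. A guarantee $\mathbb EZ_N\ge(1-\varepsilon)N\Gamma^*-A$ then forces
$$A\ge\frac{c^2n}{4\varepsilon\Gamma^*}-O\big(n\log^2(n/\varepsilon)\big).$$
Hence the orders $n/\varepsilon$ and $\sqrt{nN}$ in Theorem 1 are both tight up to logarithms.

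## V. Examples

Both examples are analytical.

### A. A near tie that does not matter

Root action 1 ends the episode with a reward of mean $3/4$. Root action 2 has reward zero and leads to a state with three final actions. Their means are $1/2$, $1/2-\tau$ and $1/4$, where $0<\tau<1/4$. All four rewards are normal with variance one.

At that state, the OCBA ratios of [1] give the third action $16\tau^2$ times as many samples as the second. Its share of all rollouts is therefore at most $16\tau^2$. Raising its mean to $3/4$ produces a tie at the root, at a divergence of $1/8$ per sample. By (9) below and the strong law, any policy whose limiting frequencies obey these ratios has
$$\limsup_NZ_N/N\le2\tau^2,$$
whatever it does at the root.

In contrast, sampling the four rewards equally often shows that $\Gamma^*\ge\frac14\cdot2\cdot\frac{(1/8)^2}2=\frac1{256}$. The fraction of the optimal exponent attained by the nodewise ratios thus tends to zero with $\tau$. The remainder in Theorem 1 does not depend on $\tau$.

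### B. Competing models that cannot be sampled separately

Let $y\in(0,1)$ solve $-\log(1-y)=3y/2$, so that $y\approx0.583$. Define
$$h(m)=1+y-2ym,\qquad\bar h=\frac{2(1-y)}{2-y},\qquad\Gamma=\frac y2-\log\bar h>0,$$
and let $v\in(\frac12,1)$ solve $h(v)=\bar h$.

Root action 1 ends with a $\mathcal N(1,\sigma_0^2)$ reward, where $\sigma_0^2=(1-v)^2/(2\Gamma)$. Root action 2 has reward zero and leads to one of $B$ equally likely states. Each of these has a single action, with a $\mathcal N(0,1/(4y))$ reward.

This is the MDP of Theorem 4. Its hardest competing models favor half of the $B$ states, and every half is equally hard. No action distinguishes the halves, so the posterior benefits from whichever half the noise favors.

## VI. Conclusion and future research

ROA-MCTS attains the optimal exponent of the root PCS, with a finite-budget remainder that is uniform over instances and tight in $n$ and $\varepsilon$ up to logarithms. We have not optimized the constants or the polynomial dependence on $H$ and $1/\sigma$, and we have not tested the policy numerically. When states are shared, our remainder still depends on the size of the unfolded tree. Replacing that size by the number of distinct states, and treating unknown variances, remain to be done.

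## Appendix A. Convergence analysis

Let $Y_t$ be the number of coin observations in the first $t$ rollouts, plus the sum of $(1+|X|)/\sigma_u^2$ over their reward observations. Since $\mathbb E|X|\le1+\sigma_u$,
$$\mathbb EY_t\le tD(1+3\sigma^{-2})\le2tL_0^2.$$
Also $Y_t=O(t)$ almost surely. To see this, draw an observation at every node in every rollout and apply the strong law.

**Lemma 1.** *Let $\lambda\in\Theta$ and let $a$ be a root action.*

*(a) For $0<s\le1/6$, the cube $(1-3s)\lambda+[s,2s]^J$ lies in $\Theta_s$ and has prior mass at least $s^{3nD}$. Its points $\lambda'$ satisfy $|g_a(\lambda')-g_a(\lambda)|\le4DHs$ and $F_t(\lambda')\ge e^{-6sY_t}F_t(\lambda)$.*

*(b) For $r\in[0,1]$, there is $\lambda'\in\Theta$ with the same coins as $\lambda$ and reward means within $r$ of those of $\lambda$, such that $g_a(\lambda')\ge(1-r)g_a(\lambda)+r$ and $F_t(\lambda')\ge e^{-rY_t}F_t(\lambda)$.*

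*Proof.* (a) Under the prior, the coins are independent $\mathrm{Beta}(b_1,b_2)$ variables, where $b_1$ and $b_2$ count the successors on the two sides. On an interval $[x_0,x_0+s]$, the bounds $x\ge x-x_0$ and $1-x\ge x_0+s-x$ show that this law has mass at least $s^{b_1+b_2-1}$. The sum of $b_1+b_2$ over all coins is at most $n\lceil\log_2B\rceil$, and there are at most $2n$ rewards. This gives the mass bound.

Each coordinate moves by at most $2s$. Values lie in $[0,H]$, so induction shows that $Q_\lambda(a)$ is $DH$-Lipschitz in the maximum norm. This gives the bound on $g_a$. At a coin, $f_{\lambda'_u}\ge(1-3s)f_{\lambda_u}\ge e^{-6s}f_{\lambda_u}$. At a reward node, $|\partial_v\log f_v(X)|\le(1+|X|)/\sigma_u^2$. The likelihood bound follows.

(b) Let $b$ attain the maximum in $g_a(\lambda)$. Multiply all reward means by $1-r$, and add $r$ to those in $C_b$. Every root value is multiplied by $1-r$, and that of $b$ then increases by $r$. The likelihood bound follows as in (a). ∎

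*Proof of (2).* Apply Lemma 1(b) with $r=\kappa$. It maps $\{g_{a^*}\ge-\kappa\}$ into $\{g_{a^*}\ge0\}$, and changes each reward divergence by at most $\kappa/\sigma^2$. A path has at most $H$ rewards, so $\Gamma^*\le\Gamma_\kappa+H\kappa/\sigma^2$. Taking $\lambda=\theta$ and $r=1$ gives $\Gamma^*\le H/(2\sigma^2)$.

The function $I(\xi,\cdot)$ is lower semicontinuous. It vanishes only if $\lambda_u=\theta_u$ whenever $q(u)>0$, which implies $Q_\lambda=Q_\theta$. Its minimum on the compact set $\{g_{a^*}\ge0\}$ is therefore positive. ∎

Define
$$R_t(a)=\inf_{g_a(\lambda)\ge0}\log\frac{F_t(\theta)}{F_t(\lambda)},\qquad U_t=\log\frac{\int F_t\,d\Pi}{F_t(\theta)},\qquad M_t=\log\frac{\sup_\lambda F_t(\lambda)}{F_t(\theta)}\ge0.$$
At every node, $\mathbb E[f_v(X)/f_{\theta_u}(X)]\le1$. Hence $e^{U_t}$ is a nonnegative supermartingale starting at one. In particular, $\mathbb EU_t\le0$, and $\sup_tU_t<\infty$ almost surely.

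**Lemma 2.** *For any policy, any recommendation, $0<s\le1/6$ and $0<r\le1$,*
$$R_t(\hat a_t)\le R_t(a^*)+M_t,\qquad M_t\le U_t+3nD\log(1/s)+6sY_t, \tag{8}$$
$$R_t(\hat a_t)+U_t\ \le\ Z_t\ \le\ R_t(a^*)+2U_t+6nD\log(8DH/r)+3rY_t. \tag{9}$$

*Proof.* If $\hat a_t\ne a^*$, then $\theta$ is feasible in the definition of $R_t(\hat a_t)$. Thus $R_t(\hat a_t)\le0\le R_t(a^*)+M_t$. The case $\hat a_t=a^*$ is immediate. The bound on $M_t$ follows by integrating over the cube of Lemma 1(a) at a maximizer of $F_t$.

The left inequality in (9) bounds $F_t$ by its supremum on $\{g_{\hat a_t}\ge0\}$. For the right inequality, take any $\lambda$ in that set. Apply Lemma 1(b), and then Lemma 1(a) with $s=r/(8DH)$. On the resulting cube, $g_{\hat a_t}\ge r/2$ and $F_t\ge e^{-2rY_t}F_t(\lambda)$. Hence
$$Z_t\le R_t(\hat a_t)+U_t+3nD\log(1/s)+2rY_t.$$
Now apply (8). ∎

For the rest of this appendix, the policy is ROA-MCTS, and $\mathbb E_t$ is expectation given the first $t-1$ rollouts. The definition of $L$ gives
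$$\rho\le\frac{\delta\kappa}{40\,nNL_0^2}. \tag{10}$$
In particular, $4DH\rho\le\kappa/3$. By (3), if $g_a(\lambda)\ge0$, then the cube of Lemma 1(a) with $s=\rho$ lies in $\Lambda_a$. Since $g_a(0)=0$, each $\Lambda_a$ has positive volume, so $\nu_t$ is well defined.

We use Ville's inequality in the following form. If $T_1,T_2,\dots$ are positive and adapted, with finite conditional means, then with probability at least $1-e^{-b}$,
$$\sum_{i\le t}\log T_i\le\sum_{i\le t}\log\mathbb E_iT_i+b\qquad\text{for all }t. \tag{11}$$
Put
$$e_{t,u}=d_u(\theta_u,\hat\theta_{t,u}),\qquad e_t(w)=\sum_uq(u)w(u)e_{t,u},\qquad I_t(w)=\int I(w,\lambda)\,\omega_t(d\lambda).$$
Note that $d_u(\theta_u,v)\le L$ for $v\in[\rho,1-\rho]$. Let $\psi(x)=e^x-1-x$.

**Lemma 3.** *(a) Fix a node $u$ and $v,v'\in[\rho,1-\rho]$. Let $\ell=\log(f_v(X)/f_{v'}(X))$ and $S=d_u(\theta_u,v)+d_u(\theta_u,v')$. Then, for $|\beta|\le1/L$,*
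$$\mathbb E\ell=d_u(\theta_u,v')-d_u(\theta_u,v),\qquad\mathbb E\ell^2\le4LS,\qquad\mathbb E\psi(\beta\ell)\le4L\beta^2S.$$

*(b) Let a distribution $\omega$ on $\Theta_\rho$ and numbers $|\beta_u|\le1/(DL)$ be determined before rollout $t$. Put $\bar d_u=\int d_u(\theta_u,\lambda_u)\,\omega(d\lambda)$. Then*
$$\log\mathbb E_t\int e^{\sum_{u\in P_t}\beta_u\ell_{t,u}}\,d\omega\le\sum_uq(u)w_t(u)\Big[\beta_u(\bar d_u-e_{t,u})+4DL\beta_u^2(\bar d_u+e_{t,u})\Big].$$

*Proof.* (a) The formula for the mean is direct. At a coin, let $x=\log(f_{\theta_u}(X)/f_v(X))\le L$. We have $\psi(-x)\ge x^2/2$ for $x\le0$, and $\psi(-x)\ge x^2/(2+x)$ for $x\ge0$. Since $\mathbb Ee^{-x}\le1$,
$$\mathbb Ex^2\le(2+L)\,\mathbb E\psi(-x)\le2L\,d_u(\theta_u,v).$$
The same holds for $v'$, so $\mathbb E\ell^2\le4LS$. As $|\beta\ell|\le1$, we also have $\psi(\beta\ell)\le\beta^2\ell^2$.

At a reward node, $\ell=m+(v-v')(X-\theta_u)/\sigma_u^2$, where $|m|\le\min(S,L/2)$. Put $b=(v-v')^2/(2\sigma_u^2)$, so that $b\le\min(2S,L/2)$. Then $\mathbb E\ell^2\le m^2+2b\le4LS$. By Assumption 1, and since $|\beta m+\beta^2b|\le1$,
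$$\mathbb E\psi(\beta\ell)\le\beta^2b+\psi(\beta m+\beta^2b)\le\beta^2b+2\beta^2m^2+2\beta^4b^2\le4L\beta^2S.$$

(b) Since $\psi$ is convex, $\psi(0)=0$ and $|P_t|\le D$, we have $\psi(\sum_{u\in P_t}x_u)\le D^{-1}\sum_{u\in P_t}\psi(Dx_u)$. Given the past, the event $\{u\in P_t\}$ has probability $q(u)w_t(u)$ and is independent of the observation at $u$. Write $e^x=1+x+\psi(x)$, apply (a), and use $\log(1+x)\le x$. ∎

A plan is consistent with at most $HB^{H-1}$ nonterminal state nodes and at most $2HB^{H-1}$ sampling nodes. Also,
$$\log(1/\xi(\pi))\le HB^{H-1}\log K\le LB^{H-1},\qquad\xi(u)\ge K^{-H},\qquad w_t(u)\ge\gamma K^{-H}. \tag{12}$$

**Lemma 4.** *Outside an event of probability at most $9nN\rho$,*
$$\sum_{t\le N}e_t(w_t)\le CnL^3,\qquad\sum_{t\le N}e_t(\pi)\le CnL^4/\gamma\quad\text{for every plan }\pi.$$

*Proof.* Let $\bar X_k$ be the mean of the first $k\le N$ observations at $u$, and let $v$ be its projection onto $[\rho,1-\rho]$. Chernoff's bound gives $d_u(\bar X_k,\theta_u)\le L/k$, except with probability $2\rho$. Assume this for all $u$ and $k$, and recall that $\rho\le1/k$.

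At a reward node, $|v-\theta_u|\le|\bar X_k-\theta_u|+\rho$, so $d_u(\theta_u,v)\le3L/k$.

At a coin, we use the Hellinger distance $\mathsf h$, defined by $\mathsf h^2(f,f')=\sum_x(\sqrt{f(x)}-\sqrt{f'(x)})^2$. It satisfies [20, Lemma 7.23]
$$\mathsf h^2(f,f')\le\mathrm{KL}(f\|f')\le\big(2+\log\|f/f'\|_\infty\big)\,\mathsf h^2(f,f').$$
The triangle inequality gives $\mathsf h^2(f_{\theta_u},f_v)\le2L/k+4\rho$. Hence $d_u(\theta_u,v)\le CL^2/k$.

Let $k_t(u)$ be the number of visits to $u$ before rollout $t$. We have shown that $e_{t,u}\le CL^2/(k_t(u)+1)$, and this also holds when $k_t(u)=0$. Apply (11) with $b=L$ to $T_t=\exp\big(-\mathbf 1\{u\in P_t\}/(k_t(u)+1)\big)$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\frac12\sum_{t\le N}\frac{q(u)w_t(u)}{k_t(u)+1}\le\sum_{t\le N}\frac{\mathbf 1\{u\in P_t\}}{k_t(u)+1}+L\le2L.$$
Therefore $\sum_tq(u)w_t(u)e_{t,u}\le CL^3$ for every $u$. Summing over all nodes proves the first claim. For the second, use $w_t(u)\ge\gamma K^{-H}$ and sum over the nodes consistent with $\pi$. The total failure probability is at most $3n(2N+1)\rho$. ∎

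**Lemma 5.** *Outside a further event of probability at most $2\rho$, every allocation $w$ and every $t\le N$ satisfy*
$$(1-\gamma)\sum_{i\le t}I_i(w)\le\sum_{i\le t}I_i(w_i)+CnL^4/\gamma.$$

*Proof.* By Lemma 3(a), $\mathbb E_tz_t(\pi)=\alpha[I_t(\pi)-e_t(\pi)]$.

We first bound the weight of each plan from below. The numbers $\beta_u=2L\alpha\pi(u)/w_t(u)$ lie in $[0,1/(4DL)]$. Jensen's inequality and Lemma 3(b), with $\sum_uq(u)w_t(u)\le D$, give $\mathbb E_te^{2Lz_t(\pi)}\le e$. Consequently,
$$\mathbb E_t\big(z_t(\pi)-\tfrac12\big)_+\le e^{1-L}\le1/N.$$
Also, $1-\bar z\le1-z+(z-\frac12)_+$. Apply (11) to $T_t=1-\bar z_t(\pi)$, with $b=L+\log(1/\xi(\pi))$. Except with total probability $\rho$, all plans satisfy
$$-\sum_{i\le t}\log(1-\bar z_i(\pi))\ge\alpha\sum_{i\le t}[I_i(\pi)-e_i(\pi)]-1-L-\log\frac1{\xi(\pi)}. \tag{13}$$

We next bound the total weight from above. For every real $z$, we have $(1-\bar z)^{-1}\le1+z+2z^2$. Cauchy–Schwarz, Lemma 3(a), the bound $p_t(u)\le2w_t(u)$ and (12) give
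$$2\sum_\pi p_t(\pi)\,\mathbb E_tz_t(\pi)^2\le16\alpha^2DLK^H[I_t(\xi)+e_t(\xi)]\le\alpha\gamma[I_t(\xi)+e_t(\xi)].$$
Moreover, $I_t(p_t)+\gamma I_t(\xi)\le I_t(w_t)/(1-\gamma)$ and $\gamma e_t(\xi)\le e_t(w_t)$. Apply (11) to $T_t=\sum_\pi p_t(\pi)/(1-\bar z_t(\pi))$, whose product telescopes. Except with probability $\rho$,
$$\log\sum_\pi\xi(\pi)\prod_{i\le t}\frac1{1-\bar z_i(\pi)}\le\alpha\sum_{i\le t}\Big[\frac{I_i(w_i)}{1-\gamma}+e_i(w_i)\Big]+L.$$
Keep one term on the left and use (13). This gives
$$\sum_{i\le t}I_i(\pi)\le\sum_{i\le t}\Big[\frac{I_i(w_i)}{1-\gamma}+e_i(w_i)+e_i(\pi)\Big]+\frac{2\log(1/\xi(\pi))+2L+1}{\alpha}.$$
By (12), the last term is at most $40nDL^3/\gamma$. Apply Lemma 4 and average over $\pi\sim w$. ∎

*Proof of Theorem 1.* We first show that, for every $t$ and $w$,
$$3I_t(w)\ge\inf_{g_{a^*}(\lambda)\ge-\kappa}I(w,\lambda). \tag{14}$$
If $\hat a_{t-1}=a^*$, then $\nu_t(\Lambda_{a^*})=1$. Otherwise $\Lambda_{\hat a_{t-1}}\cup\Lambda_{a^*}=\Theta_\rho$, because two actions cannot both be strictly best. Rule (4) then gives $\mu_t(\Lambda_{a^*})\ge1/2$. In both cases $3\omega_t(\Lambda_{a^*})\ge1$, and (14) follows from (3) and $I\ge0$.

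Next, let $\hat F_t=\prod_{i\le t}\prod_{u\in P_i}f_{\hat\theta_{i,u}}(X_{i,u})$ and $\ell_t=\sum_{u\in P_t}\ell_{t,u}$. Define the potential
$$\Phi_t=W_t(\Theta_\rho)^2\,W_t(\Lambda_{\hat a_t})\big/\hat F_t^{3\eta}.$$
Then $\Phi_0\le1$. Since $W_t(\Lambda_{\hat a_t})\le W_t(\Lambda_{\hat a_{t-1}})$,
$$\frac{\Phi_t}{\Phi_{t-1}}\le\Big(\int e^{-\eta\ell_t}d\mu_t\Big)^2\int e^{-\eta\ell_t}d\nu_t.$$
Apply (11) to each of the two integrals, and use Lemma 3(b) with $\beta_u=-\eta$. Since $4DL\eta=\gamma$, except with probability $2\rho$,
$$\log\Phi_t\le-3\eta\sum_{i\le t}\big[(1-\gamma)I_i(w_i)-2e_i(w_i)\big]+3L. \tag{15}$$

The ratio $\hat F_t/F_t(\theta)$ is also a nonnegative supermartingale. Except with probability $2\rho$, we thus have $\hat F_t\le e^LF_t(\theta)$ and $U_t\le L$ for all $t$. By (10) and Markov's inequality, $6\rho Y_N\le1$ except with probability $\delta/2$. Including Lemmas 4 and 5, the excluded events have total probability at most $(9nN+6)\rho+\delta/2\le\delta$. We work outside them.

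The cubes of Lemma 1(a) with $s=\rho$ have volume at least $\rho^{3n}$. Integrating over them gives
$$W_t(\Theta_\rho)\ge\rho^{3n}\big(e^{-1}F_t(\theta)\big)^\eta,\qquad W_t(\Lambda_a)\ge\rho^{3n}\big(e^{-1-R_t(a)}F_t(\theta)\big)^\eta.$$
Hence $\log\Phi_t\ge-9nL-3\eta(1+L)-\eta R_t(\hat a_t)$. Comparing with (15) and using Lemma 4,
$$R_t(\hat a_t)\ge3(1-\gamma)\sum_{i\le t}I_i(w_i)-CnL^3/\gamma.$$
Apply Lemma 5 and (14), and take the supremum over $w$. Since $(1-\gamma)^2\ge1-\varepsilon$,
$$R_t(\hat a_t)\ge(1-\varepsilon)t\Gamma_\kappa-CnL^4/\varepsilon. \tag{16}$$

By (8) with $s=\rho$, we have $U_t\ge-3nDL-1$. Thus (6) follows from (9), after enlarging $C$. If the right side of (6) is positive, then $R_t(\hat a_t)>0$, which forces $\hat a_t=a^*$. For later use, (8) and $U_t\le L$ show that (16) also holds for $R_t(a^*)$, with a larger constant.

Finally, let $\delta=\kappa=1/N$, so that $L\le30L_0$. Since $Z_N\ge0$, the excluded event costs at most $\Gamma^*$ in expectation. By (2), both $\Gamma^*$ and $N(\Gamma^*-\Gamma_\kappa)$ are at most $L_0^2$. This proves (7), and the last assertion follows by substitution. ∎

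*Proof of Theorem 2.* By the Borel–Cantelli lemma, the events used in the preceding proof hold in all but finitely many epochs. In epoch $k$ we have $L=O(k)$. Since $\Gamma^*>0$, the output is eventually $a^*$.

The quantity $R_N(a^*)$ for all the data is at least the sum of the corresponding quantities for the epochs, including the unfinished one. Each early epoch contributes a finite amount. By (2) and (16) for $a^*$, each later epoch contributes at least $\Gamma^*$ per rollout, less $O(2^{k/2}k^4)$. Thus
$$R_N(a^*)\ge N\Gamma^*-O(\sqrt N\log^4N).$$
By (8) with $s=1/(6N)$, we have $U_N\ge-O(\log N)$. The lower bound now follows from (9), and the limit from Theorem 3. ∎

## Appendix B. Allocation strategy

*Proof of Proposition 1.* Let $b_1,\dots,b_k$ be the state-action nodes of the current path. The multiplier $(1-\bar z_t(\pi))^{-1}$ depends only on the number $i$ of these nodes that $\pi$ selects. Denote it by $m_i$, with $m_0=1$. It equals the product of $m_j/m_{j-1}$ over the selected nodes $b_j$.

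By induction, $p_t(\pi)$ is proportional to a product of factors $\beta(x,a)$ over the state-action nodes of $\pi$. Initially $\beta(x,a)$ is the reciprocal of the number of actions at $x$, and only factors on the path change. Store
$$S(x,a)=\beta(x,a)\prod_{x'\text{ successor of }(x,a)}S(x'),\qquad S(x)=\sum_aS(x,a).$$
Here $S(x)=1$ at terminal and unvisited state nodes. The allocation $p_t$ selects $a$ at $x$ with probability $S(x,a)/S(x)$. Sampling a path, computing $w_t(u)$ along it and updating $S$ take $O(H(K+B)+D)$ operations.

Under $\mu_t$ the coordinates are independent, with truncated normal, beta or uniform laws. At each node, store the law of its rounded value, which has at most $G$ atoms. At a state node, this is a maximum or minimum of independent variables and costs $O(KG^2)$. At a sampling node, fix the rounded values of the node and of its one or two children. The compatible parameters form an interval, so the law requires $O(G^3)$ one-dimensional integrals. Only laws on the path change. Prefix and suffix maxima over the root actions then give (4) in $O(KG^2)$ operations.

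It remains to compute the integrals in (5). Before updating the laws, pass down the path the function that gives the $\mu_t$-probability of $\Lambda_{\hat a_{t-1}}$ when the rounded value of the current node is fixed. By independence, this function is obtained from the parent's function, the stored laws of the siblings and the same intervals. At a sampling node $u$, it determines the marginal of $\lambda_u$ under $\nu_t$, as a mixture of $O(G^3)$ restrictions to intervals of its marginal under $\mu_t$. Since $\ell_{t,u}$ depends only on $\lambda_u$, its integral has the same cost.

The initial laws depend only on the form of each subtree, which proves the last claim. ∎

## Appendix C. Performance bound analysis

*Proof of Theorem 3.* Given the past, any tree policy visits $u$ in rollout $t$ with probability $q(u)w_t(u)$, for some allocation $w_t$. Indeed, once its random seed and all rewards of that rollout are drawn in advance, it is a plan that is independent of the coins.

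Let $\bar w_N=N^{-1}\sum_{t\le N}w_t$. For fixed $\lambda$,
$$\mathbb E\log\frac{F_N(\theta)}{F_N(\lambda)}=N\,I(\mathbb E\bar w_N,\lambda).$$
Hence $\mathbb ER_N(a^*)\le N\Gamma^*$. Taking $r=1/N$ in (9) gives
$$\mathbb EZ_N\le\mathbb ER_N(a^*)+CnL_0^2, \tag{17}$$
which proves the first claim. The same choice gives $Z_N\le R_N(a^*)+O(\log N)$ almost surely.

Now fix $r\in(0,1]$ and put $s=r/(8DH)$. For any $w$, choose $\lambda$ with $g_{a^*}(\lambda)\ge0$ and $I(w,\lambda)\le\Gamma^*+r$. Perturb it as in the proof of (9), and take expectations over one rollout. We obtain $\lambda'\in\Theta_s$ with $g_{a^*}(\lambda')\ge0$ and
$$I(w,\lambda')\le\Gamma^*+r+2rD(1+3\sigma^{-2}).$$

For $\lambda'\in\Theta_s$, the difference $\log(F_N(\theta)/F_N(\lambda'))-NI(\bar w_N,\lambda')$ is a linear combination, with uniformly bounded coefficients, of finitely many martingales. These are the centered visit counts and the sums of centered observations at each node. Their increments have bounded variance, so the difference is $o(N)$ almost surely, uniformly on $\Theta_s$. Apply the preceding bound to $w=\bar w_N$, let $N\to\infty$, and then let $r\downarrow0$ along a sequence. ∎

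*Proof of Theorem 4.* Use the MDP of Section V-B, for which $a^*=1$. A model consists of a mean $m_0$ for action 1, transition probabilities $p_1,\dots,p_B$, and means $m_1,\dots,m_B$. By the chain rule, the divergences per rollout of the two actions are
$$\mathcal I_1=\frac{(1-m_0)^2}{2\sigma_0^2},\qquad\mathcal I_2=\frac1B\sum_{j=1}^B\big[-\log(Bp_j)+2ym_j^2\big].$$

*Step 1: the exponent.* Let $\varphi(m)=\log h(m)+2ym^2$. Then $\varphi'(\frac12)=0$ and $\varphi(\frac12)=\varphi(1)=y/2$. By Rolle's theorem, $\varphi'$ has a second zero in $(\frac12,1)$. Since $\varphi'$ is strictly concave, it is positive between its two zeros and negative outside them. Thus $\varphi\ge y/2$ on $[0,1]$.

Apply $-\log x\ge1-x$ to $x=Bp_jh(m_j)/\bar h$. Since $h$ is affine,
$$\mathcal I_2\ge\Gamma+c_2\Big(\sum_jp_jm_j-v\Big),\qquad c_2=2y/\bar h.$$
Convexity gives $\mathcal I_1\ge\Gamma+c_1(v-m_0)$, with $c_1=(1-v)/\sigma_0^2$. A model with $g_1\ge0$ has $\sum_jp_jm_j\ge m_0$. Choosing action 1 with probability $c_2/(c_1+c_2)$ therefore shows that $\Gamma^*\ge\Gamma$.

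Split the $B$ states into pairs. For $\zeta\in\{-1,1\}^{B/2}$, let $\zeta_i$ select one member of pair $i$. Define a model $\lambda^\zeta$ by giving the selected states mean $1$ and the others mean $1/2$, with
$$m_0=v,\qquad p_j=\frac{\bar h}{B\,h(m_j)}.$$
The $p_j$ sum to one, because $\bar h$ is the harmonic mean of $h(\frac12)$ and $h(1)$. Also $\sum_jp_jh(m_j)=\bar h$, so $\sum_jp_jm_j=v$. Thus $g_1(\lambda^\zeta)=0$, and all the inequalities above are equalities: $\mathcal I_1=\mathcal I_2=\Gamma$. It follows that $\Gamma^*=\Gamma$.

*Step 2: the fluctuations.* Each rollout of action 2 involves only one pair. Therefore
$$\log\frac{F_N(\theta)}{F_N(\lambda^\zeta)}=A+\sum_i\zeta_iS_i,$$
where $A$ and the $S_i$ do not depend on $\zeta$. Averaging over $\zeta$ shows that $\mathbb EA=N\Gamma$. Minimizing over $\zeta$ gives
$$\mathbb ER_N(a^*)\le N\Gamma-\sum_i\mathbb E|S_i|. \tag{18}$$

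For an observed state and reward $X$, the log-likelihoods with the state selected and not selected differ by
$$-\log(1-y)+2y(X-\tfrac34)=2yX.$$
Successive rollouts of action 2 thus add independent increments to $S_i$. Each increment is $\mathcal N(0,y/4)$ with probability $2/B$, and zero otherwise.

Let $T\le N$ be the number of such rollouts. It is a stopping time for their outcomes, once the policy's seed and all outcomes of action 1 are given. Wald's identity gives
$$\mathbb ES_i^2=\frac{y\,\mathbb ET}{2B}.$$
The fourth power of the random walk is a submartingale. Hence $\mathbb ES_i^4$ is at most the fourth moment after $N$ steps, which is at most $C(N/B)^2$ because $N\ge B$.

If $\mathbb ET\ge N\Gamma/(4y)$, Hölder's inequality gives
$$\mathbb E|S_i|\ge\frac{(\mathbb ES_i^2)^{3/2}}{(\mathbb ES_i^4)^{1/2}}\ge c\sqrt{N/B}.$$
Then (18) yields $\mathbb ER_N(a^*)\le N\Gamma-c\sqrt{nN}$.

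Otherwise, use the model with the true transitions and all means equal to one. It has $g_1=0$, $\mathcal I_1=0$ and $\mathcal I_2=2y$. Since $N\ge n$,
$$\mathbb ER_N(a^*)\le2y\,\mathbb ET\le N\Gamma/2\le N\Gamma-(\Gamma/2)\sqrt{nN}.$$
In both cases the theorem follows from (17), because here $L_0\le C\log N$. ∎
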